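\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FC}{\mathtt{FC}}
\newcommand{\IC}{\mathtt{IC}}
\newcommand{\PL}{\mathtt{PL}_{\boldsymbol{\nu}}}
\newcommand{\eu}{\mathtt{eu}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\poly}{\mathrm{poly}}

\title{Optimal Constrained Serial Dictatorships: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a constrained serial dictatorship, each agent in turn takes a prescribed number of the $m$ goods. Bouveret, Gilbert, Lang and M\'erou\'e showed how to choose these numbers so as to maximize ex ante social welfare, when utilities are additive and given by a common scoring vector. Given an oracle for expected utilities, their method handles egalitarian welfare for any distribution over profiles, and utilitarian and Nash welfare for prefix independent distributions, such as the Plackett--Luce model. We give a shorter proof of their results on exact and sampled optimization. A counting identity reduces an agent's utility to the overlap of two sets, and a coupling gives the Plackett--Luce case of prefix independence without calculation. The proof also improves two bounds. All expected utilities can be computed in $O(m^2)$ arithmetic operations under impartial culture, instead of $O(m^3)$, and in $\min(2^m,m^\rho)\,\poly(m)$ operations under a Plackett--Luce model with $\rho$ distinct weights, instead of $\min(4^m,m^{2\rho})\,\poly(m)$.
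\end{abstract}

\section{Introduction}

A \emph{constrained serial dictatorship} (CSD) calls the agents one after another and lets each take a fixed quota of the remaining goods. No agent can gain by misrepresenting her preferences, but early agents have more to choose from. The designer's only remedy is to adjust the quotas, and she must do so before the preferences are known. \emph{Which quotas should she choose?}

The answer depends on what she expects. Take two agents and four goods, and let each agent value the goods at $4,3,2,1$ in her own order of preference. If the two orders coincide, the quotas $(1,3)$ give utilities $(4,6)$ and the quotas $(2,2)$ give $(7,3)$. If the orders are independent and uniform, the expected utilities become $(4,7.5)$ and $(7,5)$. An egalitarian designer thus prefers $(1,3)$ in the first case and $(2,2)$ in the second.

Bouveret, Gilbert, Lang and M\'erou\'e \cite{BGLM} turned this into an optimization problem. Their main result, spread over several propositions and summarized in their concluding table, says when an optimal CSD can be computed or approximated. We collect it in Theorem~\ref{thm:main} and prove it from scratch. The optimization algorithms are theirs. The analysis is simplified in three places.

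First, their proof that the Plackett--Luce model is prefix independent computes the law of a restricted ranking, then computes the probability of a sequence of picks for two agents, and then inducts on the agents. We let the agents read independent random sequences, and observe that everything they read forms one random sequence of the same kind.

Second, their exact algorithms for this model use two pairs of recursions, which follow an agent down her ranking while remembering which goods are gone. We only count how many goods she obtains among her $j$ favourites. This gives one formula, which yields both of their bounds when summed directly and better bounds when summed one coordinate at a time. For impartial culture, a two-index recurrence replaces their three-index one.

Third, they analyse their greedy algorithm through an inductive invariant. We look at a single step, the last one at which the algorithm is below an optimal solution. This argument also tolerates errors in the oracle.

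After reviewing earlier work in Section~\ref{sec:related}, we state the model and the theorem in Section~\ref{sec:model}. Section~\ref{sec:opt} treats the optimization and Section~\ref{sec:eu} the expected utilities. The only external result we use is Hoeffding's inequality.

\section{Related work}\label{sec:related}

\paragraph{Serial dictatorships and picking sequences}
The interest of CSDs comes from characterizations of strategyproof mechanisms, such as those of Svensson \cite{Svensson} and P\'apai \cite{Papai}. Bouveret and Lang \cite{BL} proposed to evaluate a picking sequence by means of a scoring vector and a prior. Kalinowski, Narodytska and Walsh \cite{KNW} computed its expected utilities under impartial culture by conditioning on the first pick. Our recurrence~\eqref{eq:ic} is a relative of their Equation~(2), and is a summed form of the triangle rule for order statistics \cite{DN}.

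The closest work is \cite{BGLM}, and we know of no other proof of its results for the Plackett--Luce model. Theorem~\ref{thm:main} covers Propositions 1, 2 and 4--11 of its extended version. We take the dynamic program and the use of Hoeffding's inequality from there without essential change, and our Mallows counterexample is a variant of theirs.

\paragraph{Max-min allocation}
Repeatedly serving the worst-off party is the method of marginal allocation; see Jacobsen \cite{Jacobsen} and Porteus and Yormark \cite{PY}. In a CSD, serving one agent may harm the others, which is why the algorithm of \cite{BGLM} must remember its best iterate.

\paragraph{Tools}
Generating a Plackett--Luce ranking by draws with replacement is the vase model of Silverberg \cite{Silverberg}. It is used in \cite{BGLM} for one ranking at a time. We apply it to the whole allocation, through the principle of deferred decisions \cite{MR}. Writing a scoring vector as a combination of approval vectors is a standard device, and summing one coordinate at a time is Yates's method \cite{Yates}.

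\section{Preliminaries: the model}\label{sec:model}

There are $n\ge2$ agents $a_1,\dots,a_n$ and $m\ge1$ goods. Each agent ranks the goods strictly, and the profile of rankings is drawn from a distribution $\Psi$. A good of rank $j$ is worth $s_j$ to the agent, where $s_1\ge\dots\ge s_m\ge s_{m+1}=0$. Utilities are additive, so they lie between $0$ and $\Upsilon=s_1+\dots+s_m$, which we assume positive.

In the following models the rankings are independent and identically distributed.
\begin{itemize}
\item In the \emph{Plackett--Luce model} $\PL$, each good $g$ has a weight $\nu_g>0$. A ranking is built from the top, each good being chosen among the unranked ones with probability proportional to its weight.
\item \emph{Impartial culture} $\IC$ is the case of equal weights.
\item Under \emph{full correlation} $\FC$, all agents have the same fixed ranking.
\item In the \emph{Mallows model}, the probability of a ranking is proportional to $\phi^d$, where $d$ is its number of inversions relative to a reference ranking.
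\end{itemize}

A CSD is a vector $\bk$ of $n$ non-negative integers with sum $|\bk|\le m$. It is \emph{complete} if $|\bk|=m$. For $i=1,\dots,n$, agent $a_i$ takes her $k_i$ favourite remaining goods, and $EU^{\bk}(a_i)$ denotes her expected utility. The egalitarian, utilitarian and Nash welfare of $\bk$ are the minimum, the sum and the product of these $n$ numbers. A CSD is \emph{optimal} if it is complete and has maximum welfare among complete CSDs. Vectors are compared coordinatewise, and $\be_i$ is the $i$th unit vector. As in \cite{BGLM}, running times count arithmetic operations.

\begin{definition}[\cite{BGLM}]
$\Psi$ is \emph{prefix independent} if there is a table $\eu$ such that $EU^{\bk}(a_i)=\eu(k_i,\,k_1+\dots+k_{i-1})$ for all $\bk$ and $i$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $K$ be the cost of one call to an oracle for $EU^{\bk}(a_i)$.
\begin{enumerate}
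\item[(a)] For every $\Psi$, an egalitarian optimum can be found in time $O(nmK)$.
\item[(b)] If $\Psi$ is prefix independent, an optimum for each of the three welfare notions can be found in time $O(nm^2)$ from the table $\eu$, and in time $O(m^2K+nm^2)$ from the oracle.
\item[(c)] $\FC$, $\IC$ and $\PL$ are prefix independent. The Mallows model in general is not.
\item[(d)] The table $\eu$ can be computed in time $O(m^2)$ for $\FC$ and $\IC$, and in time $\min(2^m,m^\rho)\,\poly(m)$ for $\PL$ with $\rho$ distinct weights.
\item[(e)] Let $\epsilon>0$, $\delta\in(0,1)$ and $N(Q)=\lceil\Upsilon^2\ln(2Q/\delta)/(2\epsilon^2)\rceil$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item For every $\Psi$, a complete CSD within $2\epsilon$ of the egalitarian optimum is obtained from $m+1$ batches of $N(n(m+1))$ sampled profiles.
\item If $\Psi$ is prefix independent, $N(m^2)$ sampled profiles give every entry of $\eu$ within $\epsilon$. Optimizing with these estimates loses at most $2\epsilon$, $2n\epsilon$ and $2n\epsilon\Upsilon^{n-1}$ in egalitarian, utilitarian and Nash welfare, respectively.
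\end{itemize}
\end{enumerate}
\end{theorem}

Both of the next two sections use the following identity.

\begin{observation}
Let $B_j$ be the set of an agent's $j$ favourite goods. If she picks $\kappa$ goods after the set $T$ has been taken, her utility is
\begin{equation}\label{eq:count}
\sum_{j=1}^m (s_j-s_{j+1})\,\min\bigl(\kappa,\,|B_j\setminus T|\bigr).
\end{equation}
\end{observation}

\begin{proof}
A good is worth the sum of $s_j-s_{j+1}$ over those $j$ for which it lies in $B_j$. The agent exhausts $B_j\setminus T$ before taking anything else, so she obtains $\min(\kappa,|B_j\setminus T|)$ goods of $B_j$.
\end{proof}

\section{Computing an optimal CSD}\label{sec:opt}

We begin with egalitarian welfare and the greedy algorithm of \cite{BGLM}.

\begin{center}
\fbox{\parbox{0.88\linewidth}{
\textsc{GreedyESW}. Set $\bk^0=(0,\dots,0)$. For $t=0,\dots,m$, ask the oracle for the $n$ expected utilities under $\bk^t$. Let $v_t$ be the smallest answer and $i_t$ an index attaining it. If $t<m$, set $\bk^{t+1}=\bk^t+\be_{i_t}$.

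\smallskip
Select a vector $\bk^t$ with the largest $v_t$, add its $m-t$ unallocated goods to the quota of $a_n$, and return the result.
}}
\end{center}

The algorithm makes $n(m+1)$ calls, so part (a) is the case $\epsilon=0$ of the next statement.

\begin{proposition}\label{prop:greedy}
For every $\Psi$, if all answers are within $\epsilon$ of the true values, then \textsc{GreedyESW} returns a CSD within $2\epsilon$ of the egalitarian optimum.
\end{proposition}

We need to know that larger quotas for the others cannot help an agent. This fact is used without proof in \cite{BGLM}.

\begin{lemma}\label{lem:mono}
If $\bk\le\bk'$ and $k_i=k'_i$, then $EU^{\bk}(a_i)\ge EU^{\bk'}(a_i)$.
\end{lemma}

\begin{proof}
Fix a profile, and let $T_l$ and $T'_l$ be the sets taken before $a_l$'s turn under $\bk$ and $\bk'$. Both are empty for $l=1$. Suppose that $T_l\subseteq T'_l$. If $a_l$ takes $g$ under $\bk$, she prefers to $g$ fewer than $k_l$ goods outside $T_l$, hence fewer than $k'_l$ goods outside $T'_l$. So under $\bk'$ she takes $g$ unless it is already gone, and $T_{l+1}\subseteq T'_{l+1}$. Thus $T_i\subseteq T'_i$, and \eqref{eq:count} gives the claim.
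\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Let $\bk^*$ be optimal, with welfare $v^*$. Take the last $t$ with $\bk^t\le\bk^*$, and let $i=i_t$. Then $k^t_i=k^*_i$: for $t<m$ because $\bk^t+\be_i\not\le\bk^*$, and for $t=m$ because $\bk^m=\bk^*$. By Lemma~\ref{lem:mono},
\[
v_t\ \ge\ EU^{\bk^t}(a_i)-\epsilon\ \ge\ EU^{\bk^*}(a_i)-\epsilon\ \ge\ v^*-\epsilon .
\]
All answers for the selected vector are at least $v_t$, so its welfare is at least $v^*-2\epsilon$. Increasing the last quota harms nobody.
\end{proof}

Prefix independence lets us treat the three welfare notions together.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\star$ be $\min$, $+$ or $\times$, and let $F(i,t)$ be the largest welfare of $a_1,\dots,a_i$ when their quotas sum to $t$. Since $\star$ is non-decreasing on non-negative numbers,
\[
F(1,t)=\eu(t,0),\qquad F(i,t)=\max_{0\le\tau\le t}\ F(i-1,\tau)\star\eu(t-\tau,\tau).
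\]
We obtain $F(n,m)$, and an optimal CSD by backtracking, in time $O(nm^2)$. Each of the $O(m^2)$ entries $\eu(\kappa,\tau)$ costs one oracle call, for agent $a_2$ and the CSD $(\tau,\kappa,0,\dots,0)$.
\end{proof}

\section{Computing the expected utility of an agent}\label{sec:eu}

\begin{proposition}\label{prop:pi}
$\FC$, $\IC$ and $\PL$ are prefix independent, with
\begin{equation}\label{eq:eu}
\eu(\kappa,\tau)=\sum_{j=1}^m(s_j-s_{j+1})\ \mathbb{E}\min\bigl(\kappa,\,|B_j\setminus B'_\tau|\bigr),
\end{equation}
where $B_j$ and $B'_\tau$ are the top $j$ and top $\tau$ goods of two independent rankings from the model.
\end{proposition}

The reason is that the agents collectively pick like a single agent.

\begin{lemma}\label{lem:stream}
Under $\PL$, for any complete CSD, the order in which the goods are picked is itself a $\PL$ ranking.
\end{lemma}

\begin{proof}
Call \emph{stream} an infinite sequence of independent random goods, each equal to $g$ with probability proportional to $\nu_g$. The order of first appearances in a stream is a $\PL$ ranking, because the next new good is always chosen among the unseen ones in proportion to its weight.

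Generate each agent's ranking from her own independent stream. On her turn she reads that stream, takes every available good that she meets, and stops when her quota is filled. These are exactly her favourite available goods.

Write down all entries read, in chronological order, and after the last pick keep reading the last agent's stream. Each step reveals an unread entry, whose location is determined by the entries already written. Hence the written sequence is again a stream. A good is picked exactly when it is first written, so the order of the picks is the order of first appearances in this stream.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pi}]
Let $T$ be the set of the $\tau$ goods taken before $a_i$'s turn. It is determined by the rankings of her predecessors, so it is independent of hers. It has the law of $B'_\tau$: this is immediate for $\FC$, and for $\PL$ and $\IC$ it follows from Lemma~\ref{lem:stream}, after completing the CSD through its last quota. Now take expectations in~\eqref{eq:count}.
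\end{proof}

The next example finishes part (c).

\begin{example}
Take the Mallows model with $n=m=3$ and $\phi=1/2$, in which the rankings $123$, $132$, $213$, $231$, $312$, $321$ have probabilities $(8,4,4,2,2,1)/21$. Let $\boldsymbol{s}=(1,0,0)$. An agent's favourite good has law $(4,2,1)/7$. Under $\bk=(2,0,1)$, the good left for $a_3$ is $a_1$'s least preferred one, which has law $(1,2,4)/7$. Under $\bk=(1,1,1)$, conditioning on $a_1$'s pick shows that it has law
\[
(2\cdot5+1\cdot7,\ \ 4\cdot7+1\cdot14,\ \ 4\cdot14+2\cdot16)/147=(17,42,88)/147 .
\]
So $EU^{\bk}(a_3)$ is $84/343$ in the first case and $80/343$ in the second, although $\kappa=1$ and $\tau=2$ in both.
\end{example}

\paragraph{Exact computation}
Under $\FC$ we have $\eu(\kappa,\tau)=s_{\tau+1}+\dots+s_{\tau+\kappa}$, so partial sums give the table in time $O(m^2)$. The next two propositions prove the rest of part (d).

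\begin{proposition}
Under $\IC$, we have $\eu(\kappa,0)=s_1+\dots+s_\kappa$ and, for $\kappa+\tau<m$,
\begin{equation}\label{eq:ic}
(m-\tau)\,\eu(\kappa,\tau+1)=\kappa\,\eu(\kappa+1,\tau)+(m-\tau-\kappa-1)\,\eu(\kappa,\tau).
\end{equation}
Hence the table can be filled in time $O(m^2)$.
\end{proposition}

\begin{proof}
The earlier picks delete goods uniformly at random, independently of the agent's ranking. Let $x_1\ge\dots\ge x_{m-\tau}$ be her scores for the goods left after $\tau$ deletions, and put $S_l=x_1+\dots+x_l$, so that $\mathbb{E}S_l=\eu(l,\tau)$. If the next deletion removes the $r$th of these goods, her best $\kappa$ goods are worth $S_{\kappa+1}-x_r$ when $r\le\kappa+1$, and $S_\kappa$ otherwise. The sum over all $r$ is $\kappa S_{\kappa+1}+(m-\tau-\kappa-1)S_\kappa$. Take expectations.
\end{proof}

For instance, with $m=7$ and $s_j=8-j$, we get $\eu(1,1)=(13+5\cdot7)/7\approx6.86$ and $\eu(2,1)=(2\cdot18+4\cdot13)/7\approx12.57$, as tabulated in \cite{BGLM}.

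For $\PL$, group the goods into $\rho$ classes, where class $c$ has $m_c$ goods of weight $w_c$. The \emph{type} of a set lists how many goods it has in each class. The number of types is $D=\prod_c(m_c+1)$. We have $D\le2^m$, and also $D\le(m+1)^\rho\le e\,m^\rho$ because $\rho\le m$.

\begin{proposition}\label{prop:pl}
Under $\PL$, the table $\eu$ can be computed in time $D\,\poly(m)$.
\end{proposition}

\begin{proof}
By \eqref{eq:eu}, it suffices to find the law of $|B_j\setminus B'_\tau|$ for all $j$ and $\tau$. Let $p(\bb)$ be the probability that the top $|\bb|$ goods of a ranking have type $\bb$. By the definition of the model, $p(\boldsymbol{0})=1$ and, for $\bb\ne\boldsymbol{0}$,
\[
p(\bb)=\sum_{c:\,b_c>0}p(\bb-\be_c)\,\frac{(m_c-b_c+1)\,w_c}{w_c+\sum_l(m_l-b_l)\,w_l}.
\]
Goods of the same class are interchangeable. So, given their types $\bb$ and $\bt$, the sets $B_j$ and $B'_\tau$ meet the classes in independent uniform subsets of the prescribed sizes. The contribution of class $c$ to $|B_j\setminus B'_\tau|$ is then hypergeometric, with generating polynomial $H_c(b_c,t_c)$, where
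\[
H_c(b,t)=\binom{m_c}{b}^{-1}\sum_{h=0}^{b}\binom{m_c-t}{h}\binom{t}{b-h}z^h .
\]
Consequently
\begin{equation}\label{eq:gf}
\mathbb{E}\,z^{|B_j\setminus B'_\tau|}=\sum_{|\bt|=\tau}p(\bt)\sum_{|\bb|=j}p(\bb)\prod_{c=1}^{\rho}H_c(b_c,t_c).
\end{equation}
Summing directly takes time $D^2\poly(m)$, which already gives both bounds of \cite{BGLM}.

To do better, fix $j$ and start from the array $f(\bb)=p(\bb)\mathbf{1}_{|\bb|=j}$. For $c=1,\dots,\rho$ in turn, replace $f$ by the array
\[
\bt\ \longmapsto\ \sum_{b=0}^{m_c}f(t_1,\dots,t_{c-1},b,t_{c+1},\dots,t_\rho)\,H_c(b,t_c).
\]
At the end, $f(\bt)$ is the inner sum in \eqref{eq:gf}. Each of the $\rho$ stages computes $D$ sums of at most $m+1$ products of polynomials of degree at most $m$.
\end{proof}

\paragraph{Sampling}
Hoeffding's inequality \cite{Hoeffding} states that the average of $N$ independent copies of a variable with values in $[0,\Upsilon]$ differs from its mean by more than $\epsilon$ with probability at most $2\exp(-2N\epsilon^2/\Upsilon^2)$. For $N=N(Q)$ this is at most $\delta/Q$. Hence $Q$ such estimates are all within $\epsilon$ with probability at least $1-\delta$.

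\begin{proof}[Proof of Theorem~\ref{thm:main}(e)]
For the first claim, answer the queries in each round of \textsc{GreedyESW} by averaging over a fresh batch. The bound applies conditionally on the earlier rounds, and there are $n(m+1)$ answers. Proposition~\ref{prop:greedy} concludes.

For the second, estimate $\eu(\kappa,\tau)$ by the average utility of $a_2$ under $(\tau,\kappa,0,\dots,0)$. At most $m^2$ entries have $\kappa\ge1$, and the others are zero. Changing each of $n$ numbers by at most $\epsilon$, within $[0,\Upsilon]$, changes their minimum, sum and product by at most $\epsilon$, $n\epsilon$ and $n\epsilon\Upsilon^{n-1}$. The dynamic program maximizes the estimated welfare exactly, so it loses at most twice these amounts.
\end{proof}

\section{Discussion}

The first arXiv version of \cite{BGLM} also treats mixtures of $\FC$ and $\IC$. By linearity of expectation, such a mixture is prefix independent and its table is the same mixture of the two tables. It too is therefore solved in time $O(nm^2)$, where that version has $O(m^2\max(n,m))$.

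When \textsc{GreedyESW} is run on estimates, \cite{BGLM} requires the estimates to satisfy monotonicity conditions. Proposition~\ref{prop:greedy} needs none, because Lemma~\ref{lem:mono} is applied only to the true values.

The sampling guarantees are additive, and the one for Nash welfare is informative only when $\epsilon$ is small. Proposition~\ref{prop:pl} bounds the number of operations and not the length of the rationals involved. We have not revisited the complementary results of \cite{BGLM}, such as the shape of egalitarian optima or the hardness of optimizing over a given list of profiles.

\section{Conclusion}

Under the Plackett--Luce model, an agent's predecessors behave like one agent, and her utility depends only on how their picks overlap her top sets. These two facts lead to the bounds below, where ``exact'' means exact optimization given the table and ``sampling'' refers to Theorem~\ref{thm:main}(e).

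\begin{center}
\small
\begin{tabular}{l|cccc}
$\Psi$ & prefix indep. & cost of the table & egalitarian & utilitarian, Nash\\\hline
$\FC$ & yes & $O(m^2)$ & exact & exact\\
$\IC$ & yes & $O(m^2)$ & exact & exact\\
$\PL$ & yes & $\min(2^m,m^\rho)\,\poly(m)$ & exact or sampling & exact or sampling\\
Mallows & not in general & -- & sampling & ?
\end{tabular}
\end{center}

Two questions from \cite{BGLM} are left open here: exact computation in polynomial time for arbitrary Plackett--Luce weights, and efficient utilitarian or Nash optimization under the Mallows model.

\end{document}
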